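\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An Elementary Proof of the Error Bound for Column-Sampled Fast-MUSIC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast-MUSIC estimates angles of arrival from a few random columns of an $M\times M$ covariance matrix. Its main guarantee, due to Li, Wang, Zhang, Cao and Zhao, bounds the relative error of the pseudo-spectrum, and its proof imports a matrix concentration inequality. We give a short proof from first principles, using the exponential series and the scalar inequalities of Jensen and Markov. The error constant is unchanged, and the sampling constant drops from $4.5$ to $3$. Our bound is additive and holds at all angles simultaneously. It gives the original relative bound wherever the exact pseudo-spectrum is at most one. The original proof also uses this condition, and we show that the relative bound is false without it. The same framework covers the two companion bounds for Gaussian projection. There we obtain the original constant if the test matrix is circular complex, or if the test matrix and the signal subspace are both real. For a real test matrix and a complex subspace we lose a factor of six.
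\end{abstract}

\section{Introduction}

Automotive radars with hundreds of virtual antennas can separate closely spaced targets, provided that their data can be processed in real time. Multiple signal classification (MUSIC) \cite{schmidt} has the required resolution, but its eigendecomposition costs $\mathcal O(M^3)$ operations for $M$ antennas. Li \emph{et al.} \cite{li} proposed two randomized substitutes. The first samples $p$ columns of the covariance and finds a subspace in $\mathcal O(p^2M)$ operations. The second applies power iterations to a Gaussian matrix. Their main guarantee \cite[Theorem 1]{li} concerns the first method, and their Theorems 2 and 3 concern the second.

The difficult step in the main guarantee is to show that random rows of an incoherent orthonormal matrix have a large least singular value. In \cite{li} this step is quoted. The shortest complete route we know combines the sampling lemma of Gittens \cite{gittens} with a deterministic subspace bound as in \cite{hmt,saibaba}. That lemma comes from the matrix Chernoff inequality \cite{tropp11}, whose standard proofs need Lieb's concavity theorem or the Golden--Thompson inequality \cite{aw}. Recent work on column-sampled eigenspaces relies on the same tool \cite{qing}. An elementary alternative uses symmetrization and a matrix Khintchine inequality \cite{tropp15}, but it bounds expected norms, while here we need a tail bound with a prescribed constant.

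This paper avoids all of these tools. Its contributions are as follows.
\begin{itemize}
\item We prove the sampling estimate directly. Each sample is turned into a contraction whose mean is a multiple of the identity. In the exponential series, a sample that occurs only once in a product can be replaced by this multiple. The resulting bounds sum to a closed form.
\item With one short geometric lemma, this gives an additive error bound at all angles. It implies \cite[Theorem 1]{li} under the condition $P_{\rm music}(\theta)\le1$ used in the original proof. An example shows that this condition cannot be dropped.
\item The same geometric lemma gives both Gaussian bounds, with no asymptotic terms. Their relative forms also assume $P_{\rm music}(\theta)\le1$. We recover the original constant except for a real test matrix with a complex signal subspace, where ours is six times larger.
\end{itemize}

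Several ideas are borrowed. Exploiting a letter that occurs once in a random word goes back to Broder and Shamir \cite{bs} and Alon and Roichman \cite{ar}, in the study of random graphs. Landau and Russell \cite{lr} later replaced that argument by matrix concentration, and we travel in the opposite direction. The passage to sampling without replacement is Hoeffding's \cite{hoeffding}, used for matrices in \cite{gn}. The geometric lemma is the classical contraction argument for subspace iteration (see \cite{saibaba}), and additive perturbation bounds for MUSIC appear in \cite{lf}. Our Gaussian estimates adapt arguments of Edelman \cite{edelman} and of Sankar, Spielman and Teng \cite{sst}. For real matrices, exact laws of the relevant angle are given in \cite{aek,wt}.

Sections II and III recall MUSIC and its fast versions. Section IV states the bounds, Section V gives the example, and Section VI concludes. All proofs of the bounds are in the Appendix. The main theorem needs only Appendices A and C.

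Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $A^\dagger$ is the pseudo-inverse. The complex column space of $A$ is $\ran A$, the $i$-th coordinate vector is $e_i$, and $\log$ is the natural logarithm.

\section{Subspace Methods in MIMO Radar}

Let $S\in\mathbb C^{M\times M}$ be a positive semidefinite covariance matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_M$. Fix the number of targets $1\le K<M$ and assume $\sigma_K>0$. Let the columns of $U_K$ be orthonormal eigenvectors for $\sigma_1,\dots,\sigma_K$. The signal subspace is $\cU=\ran U_K$, with orthogonal projector $\Phi=U_KU_K^H$. The spectral ratio and the row coherence are
\[
\gamma=\frac{\sigma_{K+1}}{\sigma_K},\qquad
\mu=\frac MK\max_i\|U_K^He_i\|^2\ \ge 1 .
\]

The steering vector $a(\theta)$ is continuous in $\theta$ and has entries of modulus one, so $\|a(\theta)\|=\sqrt M$. MUSIC looks for the peaks of the pseudo-spectrum
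\[
P_{\rm music}(\theta)=d(\theta)^{-2},\qquad d(\theta)=\dist(a(\theta),\cU).
\]

\section{Fast MUSIC Methods}

Both methods of \cite{li} choose a thin matrix $V$ and form the Nystr\"om approximation
\[
\tilde S=SV(V^HSV)^\dagger V^HS .
\]
As in the theorems of \cite{li}, the estimated subspace is the whole range $\tilde\cU=\ran\tilde S$. We write
\[
\tilde P_{\rm music}(\theta)=\tilde d(\theta)^{-2},\qquad \tilde d(\theta)=\dist(a(\theta),\tilde\cU).
\]
Since $S\succeq0$, the matrices $V^HSV$ and $SV$ have the same kernel. Hence $\tilde SV=SV$, and so $\tilde\cU=\ran(SV)$.

\subsection{Fast MUSIC Method 1}
Draw a uniformly random set $\cI\subseteq\{1,\dots,M\}$ of size $p$, and let $V$ have the columns $\sqrt{M/p}\,e_i$ for $i\in\cI$. In terms of the projector $D=\sum_{i\in\cI}e_ie_i^H$,
\begin{equation}\label{eq:r1}
\tilde\cU=S\,\ran D .
\end{equation}

\subsection{Fast MUSIC Method 2}
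Draw an $M\times p$ matrix $\Pi$ with independent standard Gaussian entries, and let $V$ be an orthonormal basis of $\ran(S^t\Pi)$ for an integer $t\ge0$. The entries are real in \cite{li}; we also allow circular complex entries. Then
\begin{equation}\label{eq:r2}
\tilde\cU=S^{t+1}\ran\Pi .
\end{equation}

\section{Performance Bounds for Fast-MUSIC}

\subsection{Additive and Relative Bounds}
We have $\sqrt{P_{\rm music}/\tilde P_{\rm music}}=\tilde d/d$. An additive bound on $\tilde d-d$ therefore gives a relative bound of the same size whenever
\begin{equation}\label{eq:cond}
d(\theta)\ge1,\quad\text{that is,}\quad P_{\rm music}(\theta)\le1 .
\end{equation}
The theorems of \cite{li} do not list \eqref{eq:cond} as a hypothesis. Their proofs assert it as a property of large arrays and use it in the last step. We state it explicitly.

\subsection{Lower Bound for Fast Method 1}

\begin{theorem}\label{t1}
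Let $\delta\in(0,1)$ and $3\mu K\log(K/\delta)\le p\le M$. With probability at least $1-\delta$, Method 1 satisfies
\[
\tilde d(\theta)\le d(\theta)+2\sqrt{M^2/p}\;\gamma\qquad\text{for all }\theta .
\]
On this event, at every $\theta$ satisfying \eqref{eq:cond},
\begin{equation}\label{eq:main}
\sqrt{\frac{P_{\rm music}(\theta)}{\tilde P_{\rm music}(\theta)}}
\le1+2\sqrt{\frac{M^2}{p}}\,\frac{\sigma_{K+1}}{\sigma_K}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:main} is the conclusion of \cite[Theorem 1]{li}, which asks for $p\ge4.5\mu K\log(K/\delta)$. The smaller constant $3$ is only a by-product of our proof; the sharp matrix Chernoff inequality would give about $2.5$.

\subsection{Lower Bound for Fast Method 2}
Set $c=1$ if $\Pi$ is circular complex, or if $\Pi$ and $U_K$ are both real. Set $c=6$ in the remaining case, where $\Pi$ is real and $U_K$ is complex. For $\delta\in(0,1)$ define
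\[
\alpha=\frac{c\sqrt{M^2K}}{\delta}\,\gamma^{t+1}.
\]

\begin{theorem}\label{t2}
Let $p\ge K$. With probability at least $1-\delta$, Method 2 satisfies $\tilde d(\theta)\le d(\theta)+\alpha$ for all $\theta$. On this event, $\sqrt{P_{\rm music}/\tilde P_{\rm music}}\le1+\alpha$ wherever \eqref{eq:cond} holds.
\end{theorem}

\subsection{Upper Bound for Fast Method 2}

\begin{theorem}\label{t3}
Let $p=K$, as in \cite[Algorithm 2]{li}. With probability at least $1-\delta$, Method 2 satisfies $\tilde d(\theta)\ge d(\theta)-\alpha$ for all $\theta$. On this event, $\sqrt{P_{\rm music}/\tilde P_{\rm music}}\ge1-\alpha$ wherever \eqref{eq:cond} holds.
\end{theorem}

Theorems 2 and 3 of \cite{li} are printed with $c=1$ for real $\Pi$. Their proofs treat $U_K^H\Pi$ as a real standard Gaussian matrix, which requires a real $U_K$, and they discard $o(1)$ terms. In that setting we obtain the printed constant exactly. For real $\Pi$ and complex $U_K$, which that argument does not cover, we fall short of the printed constant by the factor six.

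\section{Example \& Analysis}

Condition \eqref{eq:cond} cannot be omitted from \eqref{eq:main}, however large the array is. Consider one target in white noise:
\[
K=1,\qquad S=I+a_0a_0^H,\qquad a_0=a(\theta_0).
\]
Here $\mu=1$ and $d(\theta_0)=0$. Take any $p<M$. If $a_0$ belonged to $\tilde\cU$, then \eqref{eq:r1} would put $S^{-1}a_0=a_0/(M+1)$ in $\ran D$. This is impossible, because $a_0$ has no zero entry. Thus $\tilde d(\theta_0)>0$ for every choice of $\cI$.

By continuity, $\tilde d/d\to\infty$ as $\theta\to\theta_0$. There are finitely many sets $\cI$, so \eqref{eq:main} fails with probability one at all angles close enough to $\theta_0$. The additive bound of Theorem~\ref{t1} remains valid there.

\section{Conclusion}

The guarantee for column-sampled fast-MUSIC follows from a count of words in the exponential series and a triangle inequality. Its additive form holds at every angle, and its relative form holds under \eqref{eq:cond}. For Gaussian projection, we leave open whether $c=1$ is valid with a real test matrix and a complex signal subspace.

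\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Analysis of Uniform Sampling}

\begin{lemma}\label{l1}
For $1\le p\le M$,
\[
\Pr\Big\{\lambda_{\min}(U_K^HDU_K)\le\frac p{4M}\Big\}\le Ke^{-p/(3\mu K)} .
\]
\end{lemma}

\begin{proof}
Put $\rho=1/(\mu K)$ and $X_i=\rho M\,U_K^He_ie_i^HU_K$. Then $0\preceq X_i\preceq I$, and the average of $X_1,\dots,X_M$ is $\rho I$. With $A=\sum_{i\in\cI}X_i$, the event in question is $\lambda_{\min}(A)\le\rho p/4$.

\emph{Step 1: independent samples.} Let $i_1,\dots,i_p$ be independent uniform indices, and let $B=\sum_jX_{i_j}$. We claim that
\begin{equation}\label{eq:mgf}
\|\E e^{-B}\|\le(1-\rho/\sqrt e)^p .
\end{equation}
For $K=1$ the $X_i$ are numbers, and \eqref{eq:mgf} follows from $e^{-x}\le1-x/\sqrt e$ on $[0,1]$.

For $K\ge2$ we have $r=1-2\rho\ge0$. The matrices $R_j=I-2X_{i_j}$ are independent, with $\|R_j\|\le1$ and $\E R_j=rI$. Since $-B=\frac12\sum_jR_j-\frac p2I$,
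\[
e^{-B}=e^{-p/2}\sum_{n\ge0}\frac1{2^nn!}\sum_{j_1,\dots,j_n=1}^pR_{j_1}\cdots R_{j_n}.
\]
Suppose that the letter $j$ occurs $n_j$ times in the word $j_1\cdots j_n$. If $n_j=1$, averaging over $R_j$ replaces it by the scalar $r$. After all such letters are averaged out, a product of contractions remains. Hence
\[
\|\E R_{j_1}\cdots R_{j_n}\|\le r^{\#\{j:\,n_j=1\}} .
\]
There are $n!/(n_1!\cdots n_p!)$ words with given multiplicities. The sum of these bounds therefore factors over the letters:
\[
\|\E e^{-B}\|\le e^{-p/2}\Big(\frac r2+\sum_{m\ne1}\frac1{2^mm!}\Big)^p
=e^{-p/2}(\sqrt e-\rho)^p .
\]
This is \eqref{eq:mgf}.

\emph{Step 2: distinct samples.} Generate $\cI$ by completing $\{i_1,\dots,i_p\}$ to a set of size $p$, uniformly at random. By symmetry, $\cI$ is uniform, and each $i_j$ is uniform on $\cI$ given $\cI$. Thus $\E[B\mid\cI]=A$. The function $e^{-\lambda_{\min}(B)}=\max_{\|x\|=1}e^{-x^HBx}$ is convex in $B$. Jensen's inequality and \eqref{eq:mgf} give
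\[
\E e^{-\lambda_{\min}(A)}\le\E e^{-\lambda_{\min}(B)}\le\tr\E e^{-B}\le Ke^{-\rho p/\sqrt e}.
\]
Markov's inequality finishes the proof, since $1/\sqrt e-1/4>1/3$.
\end{proof}

\subsection{Analysis of Gaussian Projection}

Call a subspace $\cZ\subseteq\mathbb C^M$ \emph{$T$-aligned} if it has dimension $K$ and
\[
\|z-\Phi z\|\le T\|\Phi z\|\qquad\text{for all }z\in\cZ .
\]

The rest of this subsection is used only for Theorems \ref{t2} and \ref{t3}. We need two textbook formulas. First, let $G$ be a $K\times K$ standard Gaussian matrix. On the positive definite cone, the density $f$ of $W=G^HG$ is proportional to $(\det W)^{-1/2}e^{-\tr W/2}$ in the real case \cite{muirhead}, and to $e^{-\tr W}$ in the circular complex case \cite{goodman}. Second, $\E e^{-s^2/(2\xi^2)}=e^{-s}$ for $s\ge0$. Here and below, $\xi\sim\mathcal N(0,1)$.

\begin{lemma}\label{l2}
Let $p=K$ and $T=c\sqrt{MK}/\delta$. Then $\ran\Pi$ is $T$-aligned with probability at least $1-\delta$.
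\end{lemma}

\begin{proof}[Proof for $c=1$]
Complete $U_K$ to a unitary matrix $[U_K,U_\perp]$, chosen real in the real case. Put $G=U_K^H\Pi$ and $F=U_\perp^H\Pi/T$. These matrices are independent, $G$ is standard Gaussian, and $\E\|F\|_F^2\le\delta^2$. Alignment follows from $W=G^HG\succ F^HF$. Translating the integration variable by $F^HF$ gives
\[
\beta:=\Pr\{W\succ F^HF\}=\E\,\frac{f(W+F^HF)}{f(W)} .
\]
In the complex case, $\beta=\E e^{-\|F\|_F^2}\ge1-\delta^2\ge1-\delta$.

In the real case, take an independent $h\sim\mathcal N(0,I_{M-K})$ and put $y=F^Th$. Then
\begin{align*}
\beta&=\E\big[e^{-\|F\|_F^2/2}\det(I+FW^{-1}F^T)^{-1/2}\big]\\
&=\E\exp\big(-\|F\|_F^2/2-y^TW^{-1}y/2\big).
\end{align*}
The entry $(W^{-1})_{11}$ is the inverse squared distance from the first column of $G$ to the span of the others. By rotation invariance, $y^TW^{-1}y$ therefore has the law of $\|y\|^2/\xi^2$ for each fixed $y$. Since $\E\|y\|^2\le\delta^2$, Jensen's inequality yields
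\[
\beta=\E e^{-\|F\|_F^2/2-\|y\|}\ge e^{-\delta^2/2-\delta}\ge1-\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof for $c=6$]
Orthonormalize $\Pi$ to a uniformly distributed real frame $Q=[q_1,\dots,q_K]$. Let $s$ be the least singular value of $U_K^HQ$, with unit right singular vector $v$. If $s\ge1/T$, then $\|z\|\le T\|\Phi z\|$ on $\ran\Pi$, which gives alignment. For real $h\ne0$ define
\[
g(h)=\min\{\|\Phi Qx\|:x\in\mathbb C^K,\ h^Tx=1\}.
\]
Then $g(h)\le s/|h^Tv|$. By rotation invariance, $g(h)$ has the law of $g(e_1)/\|h\|$ for fixed $h$.

Given $q_2,\dots,q_K$, choose a unit vector $w\in\cU$ orthogonal to them, so that $g(e_1)\ge|w^Hq_1|$. The vector $q_1$ is uniform on the unit sphere of their real orthogonal complement, which has dimension $m=M-K+1$. This complement contains the real and imaginary parts of $w$, and one of these has norm at least $1/\sqrt2$.

A coordinate $\eta$ of a uniform unit vector in $\mathbb R^m$ satisfies $\Pr\{|\eta|\le b\}\le b\sqrt m$. Indeed, we may assume $b^2<1/m$. The event is then $|\xi|\le b\chi/\sqrt{1-b^2}$ for an independent $\chi$ with $\E\chi^2=m-1$, and its probability is at most $b\,\E\chi/\sqrt{1-b^2}\le b\sqrt m$. Consequently $\Pr\{g(e_1)\le\varepsilon\}\le\varepsilon\sqrt{2M}$.

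Now draw $h\sim\mathcal N(0,I_K)$ independently of $Q$. The real or imaginary part of $v$ has norm at least $1/\sqrt2$. So, given $Q$, we have $|h^Tv|\ge3/(4\sqrt2)$ with probability at least $\Pr\{|\xi|\ge3/4\}>0.45$. Therefore
\begin{align*}
0.45\Pr\{s<1/T\}&\le\Pr\Big\{g(h)\le\frac{4\sqrt2}{3T}\Big\}\\
&\le\frac{8\sqrt M}{3T}\,\E\|h\|\le\frac{4\delta}9<0.45\,\delta.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\begin{lemma}\label{l3}
Let $\cZ$ be $T$-aligned, that is, $K$-dimensional with $\|z-\Phi z\|\le T\|\Phi z\|$ on $\cZ$. For every integer $k\ge1$ and every $a\in\mathbb C^M$,
\[
|\dist(a,S^k\cZ)-\dist(a,\cU)|\le\gamma^kT\|a\| .
\]
\end{lemma}

\begin{proof}
The matrix $S$ commutes with $\Phi$. It multiplies lengths by at least $\sigma_K$ on $\cU$, and by at most $\sigma_{K+1}$ on $\cU^\perp$. So with $\tau=\gamma^kT$, every $y\in S^k\cZ$ satisfies $\|y-\Phi y\|\le\tau\|\Phi y\|$.

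Since $\Phi$ is injective on $\cZ$, we have $\Phi S^k\cZ=S^k\cU=\cU$. Taking $y\in S^k\cZ$ with $\Phi y=\Phi a$ gives
\[
\|a-y\|\le\|a-\Phi a\|+\tau\|a\|.
\]
Taking instead the orthogonal projection $y$ of $a$ onto $S^k\cZ$ gives $\|a-\Phi y\|\le\|a-y\|+\tau\|a\|$. These are the two required inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Put $T=2\sqrt{M/p}$. By Lemma~\ref{l1}, with probability at least $1-\delta$ we have $\|x\|\le T\|Dx\|$ for all $x\in\cU$. Then $\cZ=D\,\cU$ has dimension $K$, and each $z=Dx\in\cZ$ satisfies
\[
\|z\|^2=x^H\Phi z\le\|x\|\,\|\Phi z\|\le T\|z\|\,\|\Phi z\| .
\]
Hence $\cZ$ is $T$-aligned. Also $S\cZ\subseteq\tilde\cU$ by \eqref{eq:r1}. Lemma~\ref{l3} with $k=1$ gives $\tilde d(\theta)\le d(\theta)+\gamma T\sqrt M$ for all $\theta$. Dividing by $d(\theta)\ge1$ gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorems \ref{t2} and \ref{t3}}

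Let $\cZ$ be the span of the first $K$ columns of $\Pi$. By Lemma~\ref{l2} and Lemma~\ref{l3} with $k=t+1$, with probability at least $1-\delta$,
\[
|\dist(a(\theta),S^{t+1}\cZ)-d(\theta)|\le\alpha\qquad\text{for all }\theta .
\]
By \eqref{eq:r2}, $S^{t+1}\cZ\subseteq\tilde\cU$, with equality when $p=K$. This proves both additive bounds. Dividing by $d(\theta)\ge1$ gives the relative ones. \qed

\end{document}
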